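# Compressive strength of a Mohr–Coulomb solid with dilute pores: the exponent 4/5 for random pores and 5/6 for the best lattices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pores make a clay brick lighter and weaker. The usual strength–porosity formulas assume that a small porosity $p$ causes a loss of strength proportional to $p$. We show that this fails in the limit analysis of a three-dimensional perfectly plastic solid obeying the Mohr–Coulomb, Tresca or Hoek–Brown criterion. Each pore is assumed to lie between two concentric balls of fixed radii. For Poisson centres in a sufficiently large periodic cell, the relative loss of uniaxial compressive strength is, with high probability, of order $p^{4/5}$ as $p\to0$, up to a factor $\log^2(1/p)$.

If the centres form a dilate of a fixed lattice, the loss is at least of order $p^{5/6}$, and lattices satisfying an arithmetic condition attain this order, in both cases up to the same factor. Every periodic arrangement with spacing at least a fixed multiple of $p^{-1/3}$ loses at least $cp^{8/9}$. The proofs construct stress fields and collapse mechanisms from a wave equation in which the loading axis plays the role of time.

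2020 *Mathematics Subject Classification.* 74C05, 74Q20, 90C25, 60G55, 11H55.

*Key words and phrases.* compressive strength; porosity; constrained convex optimization; limit analysis; Mohr–Coulomb criterion.

## 1. Introduction

Additives that burn out during firing leave pores in a clay brick, and a manufacturer needs to know how much strength these pores cost. Cholamjiak, Lawanwadeekul, Kankam, Cholamjiak and Jun-on [4] approached this question by training a classifier on seven nondestructive attributes. Their most informative attribute was water absorption, which measures pore volume. This raises the question of what law relates strength to porosity.

Empirical laws, such as $e^{-bp}$ [15] or $(1-p)^b$, have a finite slope at porosity $p=0$. In limit analysis the law can be derived, because strength is the value of a constrained convex problem: the largest load carried by an equilibrated stress field that satisfies the yield criterion and vanishes in the pores [2]. Following Gurson [8], the porous solid is often replaced by one hollow sphere. This has been done for Tresca and Mohr–Coulomb solids in [3, 1]. Such a model omits the interaction of distant pores.

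That interaction can be decisive. Drucker [5] observed that slip along aligned pores causes a loss of order $p^{1/2}$ in the plane and $p^{2/3}$ in space. For random pores in the plane, the exponent $2/3$ was predicted by shortest-path arguments [14] and by second-order homogenization [13], and a singular dilute limit was found numerically in [12]. In [18], singular dilute limits are related to hyperbolicity of the governing equations. For random spherical pores in a von Mises solid, however, the second-order estimate is linear in $p$ under axisymmetric shear [9].

We treat the three-dimensional Mohr–Coulomb solid and its relatives, for which uniaxial compression lies on an edge of the yield surface. A whole circle of slip planes is then active at once, and this produces new exponents. In the dilute limit and up to logarithms, we prove that the loss is $p^{4/5}$ for Poisson pores in a large cell, and $p^{5/6}$ for the best lattices of fixed shape. We also prove that no evenly separated periodic arrangement has a linear loss. We know of no earlier proof or prediction of these two exponents.

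Section 2 sets out the model and three auxiliary lemmas. Section 3 contains the constructions, the main theorem and its proof. Examples are given in Section 4, the practical meaning is discussed in Section 5, and Section 6 concludes.

## 2. Mathematical Background

Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, with the load along the $z$-axis. Compression is counted positive, and $E=e_3\otimes e_3$. The largest and smallest eigenvalues of a symmetric matrix $\sigma$ are $\lambda_+$ and $\lambda_-$.

The admissible stresses form a closed convex set $Y$. We assume that, for some $K\ge1$, $C_0\ge0$ and $q_0>0$:

- **(Y1)** every $\sigma\in Y$ satisfies $\lambda_+-K\lambda_-\le1$;
- **(Y2)** if $|\lambda_-|\le q_0$ and $g(\sigma):=\lambda_+-K\lambda_-+C_0\lambda_-^2\le1$, then $\sigma\in Y$.

The Mohr–Coulomb criterion with friction angle $\phi$ is $\lambda_+-K\lambda_-\le 1$, where $K=(1+\sin\phi)/(1-\sin\phi)$. Other criteria are listed in Example 4.1.

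Let $V\subset\mathbb R^3$ be a measurable periodic set of pores, and let $\langle\cdot\rangle$ denote the mean over a period cell. The *compressive strength* is

$$S=\sup\{s:\ \operatorname{div}\sigma=0,\ \ \sigma\in Y\text{ a.e.},\ \ \sigma=0\text{ on }V,\ \ \langle\sigma\rangle=sE\},\tag{2.1}$$

where $\sigma$ ranges over periodic, locally integrable symmetric fields. Without pores, $S=1$. We fix $r_0\in(0,1]$ and assume that

$$\bigcup_{\xi\in X}B(\xi,r_0)\subset V\subset\bigcup_{\xi\in X}B(\xi,1)\tag{2.2}$$

for a periodic set $X$ of centres. Its density, or its intensity in the random case, is $\rho$, and $\ell=\log(1/\rho)$. In our main theorem the porosity, or its expectation, is comparable to $\rho$.

The operators $\nabla$ and $\Delta$ act in $y$ only, $D$ is the full derivative, and $e(u)$ is the symmetric gradient. We put

$$\Box=\Delta-K\partial_z^2,\qquad Q(k)=|k'|^2-Kk_3^2\quad\text{for }k=(k',k_3).$$

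The dual of a lattice $\Gamma$ is $\Gamma^*=\{k:k\cdot\Gamma\subset2\pi\mathbb Z\}$, and $\mathbb S$ is the unit circle. We fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a kernel $\zeta$ on $\mathbb R^d$ we write $\zeta_L=L^{-d}\zeta(\cdot/L)$. Positive constants $c,C$ may change from line to line. They never depend on $\rho$ or on the size of the period cell.

**Lemma 2.1.** *Let $\sigma$ be bounded, symmetric and divergence free in $B(x,2r)$. There is a symmetric field $\tau$, divergence free in $\mathbb R^3$ and zero outside $B(x,2r)$, such that*

$$\sigma+\tau=0\text{ on }B(x,r),\qquad\int\tau=0,\qquad\|\tau\|_\infty\le C\|\sigma\|_{L^\infty(B(x,2r))}.$$

*Proof.* By scaling, take $x=0$ and $r=1$. Let $\zeta\in C_c^\infty(B(0,2))$ equal $1$ on $B(0,1)$, and let $\mathcal O=\{1<|x|<2\}$. For smooth vector fields $u$ put

$$\Lambda(u)=\int\zeta\,\sigma:e(u)=-\int_{\mathcal O}\sigma:(u\otimes D\zeta).$$

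This vanishes on infinitesimal rigid motions. By the Korn–Poincaré inequality [17, Chapter II], the distance in $L^1(\mathcal O)$ from $u$ to these motions is at most $C\|e(u)\|_{L^1(\mathcal O)}$. The Hahn–Banach theorem therefore gives a symmetric $\tau_1$ on $\mathcal O$ with $\Lambda(u)=\int_{\mathcal O}\tau_1:e(u)$ and $\|\tau_1\|_\infty\le C\|\sigma\|_\infty$.

Set $\tau=\tau_1-\zeta\sigma$. Then $\int\tau:e(u)=0$ for all smooth $u$. Hence $\operatorname{div}\tau=0$, and linear $u$ give $\int\tau=0$. □

We call the passage from $\sigma$ to $\sigma+\tau$ *clearing* $B(x,r)$. It changes nothing if $\sigma=0$ on the doubled ball. Consequently, when balls of radius $r$ with disjoint doubles are cleared,

$$\text{a field that vanished on }B(x_0,t)\text{ still vanishes on }B(x_0,t-4r).\tag{2.3}$$

**Lemma 2.2.** *Let $X$ be a Poisson process of small intensity $\rho$. Let $f$ be supported in $B(0,1/\rho)$, with Lipschitz constant at most $1/\rho$, and suppose that*

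$$f\le A_0,\qquad\rho\int f\le A_0\ell,\qquad\rho\int f^2\le A_0\ell.\tag{2.4}$$

*For each unit cube, with probability at least $1-\rho^{100}$, we have $\sum_{\xi\in X}f(x-\xi)\le C\ell$ throughout the cube. Here $C$ depends only on $A_0$. At a single point $x$ the Lipschitz condition is not needed.*

*Proof.* We have $e^t-1\le t+Ct^2$ for $t\le A_0+1$. Campbell's formula [10] gives

$$\mathbb E\exp\sum_\xi f(x-\xi)=\exp\Big(\rho\int(e^f-1)\Big)\le\rho^{-C}.$$

By Markov's inequality, with a larger $C$, the bound fails at a given point with probability at most $\rho^{120}$.

Cover the cube by $C\rho^{-15}$ balls of radius $\rho^5$. On a ball with centre $x'$ we have $f(x-\xi)\le f^*(x'-\xi)$, where $f^*=f+\rho^4\mathbf 1_{B(0,2/\rho)}$. Apply the one-point bound to $f^*$ at each centre. □

For $\omega\in\mathbb S$ and $t\ge1$ define the box

$$\Pi_t(\omega)=\{|y\cdot\omega-z|\le t,\ \ |y\cdot\omega^\perp|\le1,\ \ |y\cdot\omega+z|\le1/t\}.$$

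It is the image of a fixed box under a diagonalizable element of $SO(2,1)$ followed by a rotation about the $z$-axis. The estimate of Eskin, Margulis and Mozes for signature $(2,1)$ [7, Lemma 3.1 and Theorem 3.3] gives, for every lattice $\Gamma$,

$$\int_{\mathbb S}\#(\Gamma\cap\Pi_t(\omega))\,d\omega\le C_\Gamma\log(2+t).\tag{2.5}$$

**Lemma 2.3.** *Fix a lattice $\Gamma$ and $\nu>0$. For $r,s>0$, every translate of $\Gamma$ has at most*

$$C\big(1+\sqrt{r/s}+r^2s\big)\log(2+r/s)$$

*points with $|x|\le r$ and $\big||y|-\nu|z|\big|\le s$.*

*Proof.* Rescaling $z$, we may take $\nu=1$. If $s>r$, use the trivial bound $C(1+r^3)$. Otherwise let $t=\sqrt{r/s}$ and $\mu=\sqrt{rs}$.

For each point being counted, choose $\omega_0$ parallel to $y$ with $|y\cdot\omega_0+z|\le s$. The point lies in $2\mu\Pi_t(\omega)$ whenever $\omega$ is within angle $1/t$ of $\omega_0$. The box $2\mu\Pi_t(\omega)$ is covered by $C(1+\mu^3)$ translates of $\frac12\Pi_t(\omega)$. Taking differences shows that each of these contains at most $\#(\Gamma\cap\Pi_t(\omega))$ points of the translated lattice. Integration in $\omega$ and (2.5) bound the count by $Ct(1+\mu^3)\log(2+t)$. □

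## 3. Main Theorem

We first construct stress fields, which bound $S$ from below. For a smooth scalar $\varphi$, the field

$$A[\varphi]=\begin{pmatrix}\varphi_{zz}I_2&-\nabla\varphi_z\\-\nabla\varphi_z^{\mathsf T}&\Delta\varphi\end{pmatrix}$$

is symmetric and divergence free. It has mean zero if $\varphi$ is periodic. The next lemma uses such a field to unload a slender vertical needle around each centre.

**Lemma 3.1.** *Let $X$ be locally finite, $R\ge1$ and $h\ge2$. There are smooth functions $m,v$ with the periods of $X$, supported in $\{\operatorname{dist}(\cdot,X)<3Rh\}$, such that $0\le m\le1$ and $m=1$ on each $B(\xi,R)$, $\xi\in X$. If $B(x,3Rh)$ contains at most $n$ centres, then at $x$*

$$|\Delta v+m|+|v_{zz}|\le Ch^{-2}\log h,\qquad|\nabla v_z|\le Ch^{-1},$$

$$|v|\le CR^2h,\qquad|Dv|\le CR,\qquad|D^jm|\le CR^{-j}\quad(j=1,2),$$

*with $C$ depending only on $n$.*

*Proof.* By scaling, take $R=1$. Put

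$$m(x)=1-\prod_{\xi\in X}\big(1-\vartheta(|y-\xi'|)\,\vartheta(|z-\xi_3|/h)\big).$$

Let $\zeta$ be a smooth radial probability density in the unit disc. Set $\mathcal N_0=-\frac1{2\pi}\log|y|$ and $\mathcal N=\mathcal N_0-\mathcal N_0*\zeta_h$. By the mean value property, $\mathcal N=0$ for $|y|\ge h$. For $|y|<h$ we have $|\mathcal N|\le C\log(2h/|y|)$ and $|\nabla\mathcal N|\le C/|y|$.

Let $v=m*\mathcal N$, with convolution in $y$. Then $\Delta v=-m+m*\zeta_h$. On the horizontal disc of radius $h$ about $x$, the function $\partial_z^jm$ is $O(h^{-j})$ and is supported in at most $n$ discs of radius $2$. Integrating the kernel bounds over these discs gives the estimates for $v$. Those for $m$ follow from its definition. □

The remaining violation of the yield condition is removed by solving a wave inequality.

**Lemma 3.2.** *Fix $n$ and $R$. There are $C_1,c_1>0$ with the following property. Let $m,v$ be as above, $h\ge C_1$, $\delta\ge0$, and let $\varphi$ be smooth. Suppose that $B(x,3Rh)$ contains at most $n$ centres, that $|D^2\varphi(x)|\le c_1$, and that at $x$*

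$$\Box\varphi+C_1|D^2\varphi|^2+C_1h^{-2}(\log h)\,\mathbf 1_{\{\operatorname{dist}(\cdot,X)<3Rh\}}\le\delta.\tag{3.1}$$

*Then $\sigma^\sharp=E+A[v+\varphi]$ satisfies, at $x$,*

$$g(\sigma^\sharp)\le1+\delta,\qquad|\sigma^\sharp-(1-m)E|\le C(h^{-1}+|D^2\varphi|).$$

*Proof.* The second bound follows from Lemma 3.1. Write $\sigma^\sharp=\left(\begin{smallmatrix}qI_2&t\\t^{\mathsf T}&s\end{smallmatrix}\right)$. Then $|q|$, $|t|$ and the negative part of $s$ are as small as we wish. If $s-q<1/2$, it follows that $g(\sigma^\sharp)\le1$.

If $s-q\ge1/2$, then $\lambda_+\le s+2|t|^2$ and $q-2|t|^2\le\lambda_-\le q$. Hence

$$g(\sigma^\sharp)\le s-Kq+C(|t|^2+q^2)\le1+\Box v+C(|\nabla v_z|^2+v_{zz}^2)+\Box\varphi+C|D^2\varphi|^2.$$

Since $m\ge0$, the terms containing $v$ add up to at most $Ch^{-2}\log h$. They vanish if $\operatorname{dist}(x,X)\ge3Rh$. Now apply (3.1). □

We turn to collapse mechanisms, which bound $S$ from above.

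**Lemma 3.3.** *Let $U$ and $f_0$ be smooth and periodic, with*

$$\nabla^2U_z\succeq-\tfrac18I_2,\qquad f_0\ge|\nabla\Box U|^2.$$

*Let $L\ge1$, let $\mu$ bound the averages of $f_0$ over all balls of radius $L$, and put $\eta=\|f_0\|_{C^1}\log(2L)$. If $\eta\le c$, then*

$$1-S\ge\langle\mathbf 1_V(\Delta U_z)_+\rangle-C(\mu+\eta^2).$$

*Proof.* We begin with a pointwise inequality. Let

$$\mathsf e=\begin{pmatrix}-K\Theta&b\\b^{\mathsf T}&\gamma\end{pmatrix},\qquad\Theta\succeq0,\quad\gamma\ge\tfrac12,\quad f\ge2|b|^2,\quad K(\operatorname{tr}\Theta-\gamma)=(K-1)f.\tag{3.2}$$

Then $\mathsf e=P_1-P_2$, where

$$P_1=\begin{pmatrix}b\otimes b/\gamma&b\\b^{\mathsf T}&\gamma\end{pmatrix}\succeq0,\qquad P_2=\begin{pmatrix}K\Theta+b\otimes b/\gamma&0\\0&0\end{pmatrix}\succeq0.$$

Their traces satisfy $\operatorname{tr}P_2=K\operatorname{tr}P_1+(K-1)(f-|b|^2/\gamma)$. For $\sigma\in Y$, (Y1) gives $(1-K)\lambda_-\le\lambda_+-K\lambda_-\le1$. Therefore

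$$\sigma:\mathsf e\le(\lambda_+-K\lambda_-)\operatorname{tr}P_1+(1-K)\lambda_-\big(f-|b|^2/\gamma\big)\le\gamma+f.\tag{3.3}$$

Let $\mathcal N$ now be the fundamental solution of $\Delta+K\partial_z^2$. Let $\zeta$ be a smooth probability density supported in the unit ball and radial in $(y,z/\sqrt K)$. The kernel $\mathcal N-\mathcal N*\zeta_L$ is supported in $|x|\le L$, and its second derivatives are $O(|x|^{-3})$. The periodic function $\psi=-(K-1)f_0*(\mathcal N-\mathcal N*\zeta_L)$ satisfies

$$\Delta\psi+K\psi_{zz}=-(K-1)(f_0-f_0*\zeta_L),$$

$$|D^2\psi(x)|\le C\int_{|x'|\le L}\frac{|f_0(x-x')-f_0(x)|}{|x'|^3}\,dx'\le C\eta.$$

Let $f_1$ be a sufficiently large constant multiple of $\mu+\eta^2$, and put $f=f_0-f_0*\zeta_L+f_1$. Define

$$u=(-K\nabla U_z,\ \Delta U)+D\psi,\qquad\mathsf e=e(u)+\begin{pmatrix}-\frac12\big(K+(K-1)f_1\big)I_2&0\\0&1\end{pmatrix}.$$

In the notation of (3.2),

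$$\Theta=\frac{K+(K-1)f_1}{2K}I_2+\nabla^2U_z-\frac{\nabla^2\psi}K,\qquad b=\tfrac12\nabla\Box U+\nabla\psi_z,\qquad\gamma=1+\Delta U_z+\psi_{zz}.$$

The identity in (3.2) follows from the equation for $\psi$. The three inequalities hold because $\eta$ is small and $f_0*\zeta_L\le C\mu$. Moreover $\langle\gamma\rangle=1$, $\langle f\rangle=f_1$ and $\gamma\ge(\Delta U_z)_+$.

If $\sigma$ is admissible in (2.1), then $\langle\sigma:e(u)\rangle=0$. Thus (3.3) gives

$$s=\langle\sigma:\mathsf e\rangle\le\langle(1-\mathbf 1_V)(\gamma+f)\rangle\le1+f_1-\langle\mathbf 1_V(\Delta U_z)_+\rangle.\qquad\square$$

The mechanisms are built from a wave that focuses on one pore. It superposes slip on all the critical planes through that pore. Put

$$d(x)=\big||y|-|z|/\sqrt K\big|,\qquad d_*(k)=\big||k'|-\sqrt K|k_3|\big|,\qquad\Omega(x)=(1+|x|)^{-1/2}(1+d(x))^{-4}.$$

**Lemma 3.4.** *For all large $h$ and all $T\ge1$ there is a smooth real $\Psi$, supported in $|x|\le2T$, such that $J=\nabla^2\Psi_z$ and $H=\nabla\Box\Psi$ satisfy:*

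- (a) *$J\succeq-C\Omega I_2$ everywhere, and $\operatorname{tr}J\ge ch$ on $B(0,1/h)$;*
- (b) *$H=0$ on $B(0,T)$, and $|H|+|DH|/h\le C\Omega/T$ everywhere;*
- (c) *$\int|J|^2\le CT\log h$ and $\int|H|^2\le C/T$;*
- (d) *$|D^j\Psi|\le C$ for $j\le2$, $|D^3\Psi|\le Ch$ and $|D^4\Psi|\le Ch^2$;*
- (e) *$|\widehat H(k)|\le C(1+|k|)^{-2}(1+Td_*(k))^{-4}$.*

*Proof.* For $j=0,\dots,3$ define the real functions

$$G_j(s)=\frac1{2\pi}\int_{\mathbb R}(i\tau)^{-j}\big(1-\vartheta(|\tau|)\big)e^{-\tau^2/h^2}e^{i\tau s}\,d\tau,$$

so that $G_j'=G_{j-1}$. The function $G_0$ is the probability density $\frac h{2\sqrt\pi}e^{-h^2s^2/4}$ minus its convolution with a fixed Schwartz function. Hence

$$-C\le G_0\le Ch,\qquad|G_0'|\le Ch^2,\qquad\|G_0\|_1\le C,\qquad G_0\ge ch\ \text{ on }[-2/h,2/h].$$

In particular $|G_1|\le C$. The defining integrals show that $|G_2|,|G_3|\le C$. Two integrations by parts for $|s|\ge1$ now give

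$$\max(-G_0,0)+|G_0|/h+|G_1|+|G_2|+|G_3|\le C(1+|s|)^{-2}.\tag{3.4}$$

Let $W(x)=\sqrt K\int_{\mathbb S}G_3(y\cdot\omega+z/\sqrt K)\,d\omega$. Then

$$\Box W=0,\qquad\nabla^2W_z=\int_{\mathbb S}G_0(y\cdot\omega+z/\sqrt K)\,\omega\otimes\omega\,d\omega.$$

We claim that

$$|D^jW|\le C\Omega\quad(j\le2),\qquad|D^3W|\le Ch\Omega,\qquad\nabla^2W_z\succeq-C\Omega I_2.\tag{3.5}$$

If $d(x)\le1$, this follows from (3.4), because the set of $\omega$ for which $y\cdot\omega$ lies in a given unit interval has length at most $C(1+|y|)^{-1/2}$.

For $d(x)>1$ we use stationary phase [16, Chapter VIII]. For a polynomial $P$ and a unit vector $\omega_0$,

$$\int_{\mathbb S}P(\omega)e^{ir\omega_0\cdot\omega}d\omega=\sum_\pm e^{\pm ir}a_\pm(r),\qquad|a_\pm^{(l)}(r)|\le C_l(1+|r|)^{-1/2-l}.$$

Thus each derivative of $W$ of order at most three is a sum of two integrals $\int e^{i\tau(z/\sqrt K\pm|y|)}b_\pm(\tau)\,d\tau$. The amplitudes vanish for $|\tau|\le1$ and satisfy $|b_\pm^{(l)}|\le C_l(1+|y|)^{-1/2}|\tau|^{-l}$, uniformly in $h$. Five integrations by parts bound these integrals by $C(1+|y|)^{-1/2}d(x)^{-5}$. Since $1+|x|\le C(1+|y|)(1+d(x))$, this proves (3.5).

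Set $\Psi=\vartheta(|x|/T)W$. The product rule, (3.5) and the bounds on $G_0$ give (a), (b) and (d), as well as $J=\vartheta(|x|/T)\nabla^2W_z+O(\Omega/T)$.

On each horizontal plane, $\int\Omega^2dy\le C$. The Fourier transform of $\nabla^2W_z$ in $y$ is bounded by $C|k'|^{-1}e^{-|k'|^2/h^2}\mathbf 1_{|k'|\ge1}$, so $\int|\nabla^2W_z|^2dy\le C\log h$. Integration over $|z|\le2T$ gives (c).

Finally, $\widehat W$ is a measure on the cone $Q=0$ with surface density at most $C(1+|k|)^{-4}$. This cone has area at most $Cr^2$ in any ball of radius $r$. Convolution with the rapidly decreasing transform of the cutoff therefore gives

$$|\widehat\Psi(k)|\le CT(1+|k|)^{-4}(1+Td_*(k))^{-5}.$$

Since $|\widehat H|\le|k||Q(k)||\widehat\Psi|\le C|k|^2d_*(k)|\widehat\Psi|$, we obtain (e). □

**Theorem 3.5.** *Assume* (Y1) *and* (Y2). *For all sufficiently small $\rho$, the following bounds hold for every $V$ satisfying* (2.2).

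1. *Let $X$ be a Poisson process of intensity $\rho$ on $\mathbb R^3/N\mathbb Z^3$, where $N\ge\rho^{-11}$ is an integer. With probability at least $1-1/N$,*
$$c\,\ell^{-2}\rho^{4/5}\le1-S\le C\,\ell^2\rho^{4/5}.$$

2. *Let $X=\rho^{-1/3}\Gamma$, where $\Gamma$ is a fixed lattice of covolume one. Then*
$$1-S\ge c\,\ell^{-2}\rho^{5/6}.$$
*If $\inf\{|Q(k)|:k\in\Gamma^*\setminus\{0\}\}>0$, then also $1-S\le C\ell^2\rho^{5/6}$.*

3. *Fix $b_0>0$. If $X$ is any periodic set of density $\rho$ whose points are at least $b_0\rho^{-1/3}$ apart, then*
$$1-S\ge c\,\rho^{8/9}.$$

*The constants and the threshold for $\rho$ depend only on $Y$ and $r_0$, and also on $\Gamma$ in* (2) *and on $b_0$ in* (3).

*Proof.* Throughout, $o(1)$ refers to $\rho\to0$ and is uniform in $x$ and $N$. In part (1), a *site* is a point $j\in\mathbb Z^3/N\mathbb Z^3$, its cube is $j+[0,1]^3$, and distances are measured on the torus.

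**Part (1), upper bound on the loss.** Put

$$h=\ell\rho^{-1/5},\qquad T=\frac\ell{\rho h^3},\qquad n=180,\qquad R=10^{n+1}.$$

*Step 1. Solving (3.1) outside rare cubes.* Fix $F_0\in C_c^\infty(\mathbb R^3)$ with $F_0\ge0$ and $F_0\ge1$ on $B(0,3R)$. Let $w$ solve $\Box w=-F_0$ and vanish for large negative $z$. It is supported in $|y|\le C+|z|$. By the energy inequality and Sobolev embedding, each derivative of $w$ of positive order is bounded in $L^2(dy)\cap L^\infty(dy)$, uniformly in $z$. The corresponding norms of $w$ itself are at most $C(1+|z|)$.

Let $\Phi=\vartheta(|z|/T)w$ and $Z=\Box\Phi+F_0$. For small $\rho$, every term of $Z$ contains a derivative of the cutoff. Hence

$$|\Phi|\le CT,\qquad|D^j\Phi|\le C\ \ (1\le j\le3),\qquad\int|D^2\Phi|^2\le CT,\qquad\int D^2\Phi=0,$$

$$|Z|+|DZ|\le C/T,\qquad\int Z^2\le C/T,\qquad\int Z=\int F_0.$$

Since $\rho h^3T=\ell$, Lemma 2.2 applies to $TZ(\cdot/h)$ and to the entries of $\pm(D^2\Phi)(\cdot/h)$. Call a site *good* if, for every $x$ in its cube:

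- the bounds of Lemma 2.2 hold for these functions;
- $B(x,3Rh)$ contains at most $n$ centres;
- $B(x,1/\rho)$ contains at most $\rho^{-3}$ centres.

Call it *bad* otherwise. The expected numbers of centres within distances $3Rh$ and $1/\rho$ of the cube are at most $\rho^{1/3}$ and $C\rho^{-2}$. The Poisson tail bounds show that a site is bad with probability at most $\rho^{54}$. This event depends only on centres within distance $2/\rho$.

Set $\varphi=C_1\ell\sum_\xi\Phi((x-\xi)/h)$. On good cubes,

$$|\varphi|+|D\varphi|\le\rho^{-4},\qquad|D^2\varphi|\le C\ell^2h^{-2},\qquad\Box\varphi+C_1\ell h^{-2}\sum_\xi F_0\Big(\frac{x-\xi}h\Big)\le\frac{C\ell^2}{h^2T}.$$

Thus (3.1) holds there with

$$\delta=C(\ell\rho h+\ell^4h^{-4})\le C\ell^2\rho^{4/5}.\tag{3.6}$$

*Step 2. Diverting the load around bad cubes.* We use the decomposition of a sparse random set into islands, which goes back to Gács; see [6]. Put

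$$\alpha_0=\rho^{-6},\qquad\alpha_{i+1}=\alpha_i^{3/2},\qquad\beta_i=\alpha_i^{4/3}.$$

Let $\mathcal B_0$ be the set of bad sites. Let $\mathcal B_{i+1}$ consist of the sites of $\mathcal B_i$ that have another site of $\mathcal B_i$ at a distance in $(\alpha_i,\beta_i]$.

Membership in $\mathcal B_i$ depends only on centres within distance $2/\rho+\sum_{l<i}\beta_l<\alpha_i/2$. By independence, its probability $\pi_i$ satisfies $\pi_{i+1}\le27\beta_i^3\pi_i^2$. Induction gives $\pi_i\le\alpha_i^{-9}$. Let $i_*$ be the first index with $\beta_{i_*}>N/10$. Then

$$\mathbb P(\mathcal B_{i_*}\ne\emptyset)\le N^3(N/10)^{-27/4}\le\frac1{2N}.$$

Assume from now on that $\mathcal B_{i_*}=\emptyset$.

For $i<i_*$, choose a maximal set $X_i\subset\mathcal B_i\setminus\mathcal B_{i+1}$ with mutual distances greater than $\alpha_i$. These distances then exceed $\beta_i$. Every bad site is within $\alpha_i$ of $X_i$ for some $i<i_*$.

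Apply Lemma 3.1 to $X_i$ with $(8\alpha_i,\alpha_i^{1/4},1)$ in place of $(R,h,n)$, obtaining $m_i,v_i$. Its bounds hold everywhere because $48\alpha_i^{5/4}<\beta_i$. The products $\chi_i=\prod_{i\le l<i_*}(1-m_l)$ satisfy $|D^j\chi_i|\le C\alpha_i^{-j}$ for $j=1,2$.

Start with $\sigma_{i_*}=E$. Given $\sigma_{i+1}$, form

$$\widetilde\sigma_i=\sigma_{i+1}+A[\chi_{i+1}v_i],$$

and clear the balls $B(\xi,4\alpha_i)$, $\xi\in X_i$, to obtain $\sigma_i$. All these fields are divergence free with mean $E$.

Let $\epsilon_i=\|\sigma_i-\chi_iE\|_\infty$. By the product rule and Lemma 3.1,

$$\|\widetilde\sigma_i-\chi_iE\|_\infty\le\epsilon_{i+1}+C\Big(\alpha_i^{-1/4}+\frac{\alpha_i}{\alpha_{i+1}}+\frac{\alpha_i^{9/4}}{\alpha_{i+1}^2}\Big)\le\epsilon_{i+1}+C\alpha_i^{-1/4}.$$

Since $\chi_i=0$ on the doubled balls, Lemma 2.1 gives $\epsilon_i\le C(\epsilon_{i+1}+\alpha_i^{-1/4})$. Consequently

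$$\epsilon_0\le\sum_{i\ge0}C^{i+1}\alpha_i^{-1/4}\le\rho.$$

For $l<i$ and $\xi\in X_i$, the later additions $A[\chi_{l+1}v_l]$ vanish on $B(\xi,8\alpha_i)$. By (2.3), later clearings reduce the radius of the stress-free ball $B(\xi,4\alpha_i)$ by at most $\sum_{l<i}16\alpha_l\le\alpha_i/2$. Hence both $\sigma_0$ and $\chi_0$ vanish within distance $2\alpha_0$ of every bad site.

*Step 3. Clearing the remaining pores.* Take $m,v$ from Lemma 3.1 for $X,R,h$, and put

$$\sigma=\sigma_0+A[\chi_0(v+\varphi)].$$

This field vanishes within distance $2\alpha_0$ of every bad site. On good cubes it equals $\chi_0\sigma^\sharp+O(\rho)$, because the terms with derivatives of $\chi_0$ are $O(\alpha_0^{-1}\rho^{-4})$.

The function $g$ is locally Lipschitz, and $g(t\sigma)\le t\,g(\sigma)$ for $0\le t\le1$. Lemma 3.2 therefore gives, almost everywhere,

$$g(\sigma)\le1+\delta+C\rho,\qquad\sigma=\chi_0(1-m)E+o(1).\tag{3.7}$$

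Let $X'$ be the set of centres at distance at least $\alpha_0$ from all bad sites. Each has at most $n-1$ other centres within distance $2R$. Colour $X'$ on the torus with $n$ colours so that centres of equal colour are more than $2R$ apart. For $j=1,\dots,n$ in turn, clear the balls of radius $10^{n+1-j}$ about the centres of colour $j$.

These operations take place in $\bigcup_{\xi\in X'}B(\xi,R)$, where $\sigma=o(1)$. Since $n$ is fixed, the field remains $o(1)$ there, and (3.7) persists. By (2.3), the final field vanishes on $B(\xi,1)$ for $\xi\in X'$, and within distance $2\alpha_0-R$ of every bad site. Thus it vanishes on $V$.

Its mean is $E$, and $\lambda_-=o(1)$. After division by $1+\delta+C\rho$, it takes values in $Y$ by (Y2). Hence $1-S\le\delta+C\rho$, and (3.6) gives the upper bound.

**Part (1), lower bound on the loss.** Now put $h=\rho^{-1/5}/\ell$ and $T=1/(\rho h^3)$. With $\Psi$ from Lemma 3.4, define

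$$U_0(x)=\varepsilon h^3\sum_{\xi\in X}\Psi\Big(\frac{x-\xi}h\Big).\tag{3.8}$$

Both $J$ and $H$ have integral zero. By Lemma 3.4, Lemma 2.2 applies to the entries of $\pm TH(\cdot/h)$ and $\pm h^{-1}J(\cdot/h)$. It also applies to $-\omega^{\mathsf T}J(\cdot/h)\omega$ for each $\omega$ in a $\rho$-net of $\mathbb S$ with at most $C/\rho$ points. Passing from the net to all of $\mathbb S$ changes the corresponding sum by at most $C\rho h\ell\le1$.

Call a site good if these bounds hold on its cube and each $B(x,1/\rho)$, with $x$ in the cube, contains at most $\rho^{-3}$ centres. A site is then bad with probability at most $\rho^{60}$. Take $\varepsilon=c/\ell$ with $c$ small. On good cubes,

$$\nabla^2(U_0)_z\succeq-\tfrac1{16}I_2,\qquad|\nabla\Box U_0|\le C/T,\qquad|D^jU_0|\le\rho^{-4}\quad(j\le2).$$

Let $\alpha=\rho^{-6}$. Mollifying an indicator function gives a periodic $\chi$ with $0\le\chi\le1$ and $|D^j\chi|\le C\alpha^{-j}$, which vanishes near the bad cubes and equals $1$ at distance at least $4\alpha$ from all bad sites. For $U=\chi U_0$ we have $D^3U=\chi D^3U_0+O(\rho^2)$. Lemma 3.3, with $L=1$ and the constant function $f_0=CT^{-2}$, gives

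$$1-S\ge\langle\mathbf 1_V(\Delta U_z)_+\rangle-CT^{-2}.\tag{3.9}$$

For a point $x$, consider the event that:

- $B(x,r_0)$ contains a centre;
- $\sum_{|\xi-x|\ge r_0}\operatorname{tr}J((x-\xi)/h)\ge-C\ell$;
- no bad site lies within distance $5\alpha$ of $x$.

The first condition has probability at least $c\rho$. The second fails with probability at most $\rho^{100}$, by the one-point case of Lemma 2.2: removing $B(0,r_0)$ changes the integral of $\operatorname{tr}J(\cdot/h)$ by only $O(h)$. The third fails with probability at most $C\alpha^3\rho^{60}$. So the event has probability at least $c\rho$. When it occurs, $x\in V$ and

$$\Delta U_z(x)\ge\varepsilon(ch-C\ell)\ge ch/\ell.$$

The event depends only on centres within distance $6\alpha$ of $x$. The volume fraction on which it occurs therefore has variance at most $C(\alpha/N)^3$. By Chebyshev's inequality, this fraction is at least $c\rho$ except with probability $C\rho^{-20}N^{-3}\le1/(2N)$. Then (3.9) yields

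$$1-S\ge c\rho h/\ell-CT^{-2}=\rho^{4/5}(c\ell^{-2}-C\ell^{-6}).$$

This proves (1).

**Part (2), lower bound on the loss.** Put $a=\rho^{-1/3}$, $h=a^{1/2}$ and $T=h^2$. Let $U=U_0$ be given by (3.8). The points $(x-\xi)/h$ form a translate of $h\Gamma$.

For $i,j\ge0$ with $2^i\le4T$, Lemma 2.3 bounds the number of these points with norm at most $2^i$ and $d\le2^j$ by

$$C\ell\big(2^{i/2}+2^{2i+j}h^{-3}\big)\le C\ell\,2^{i/2+j}.$$

On the corresponding dyadic region, $\Omega\le C2^{-i/2-4j}$. Summation gives

$$\sum_{|x-\xi|\le2Th}\Omega\Big(\frac{x-\xi}h\Big)\le C\ell^2.$$

Take $\varepsilon=c\ell^{-2}$ with $c$ small. By Lemma 3.4(a), $\nabla^2U_z\succeq-\frac18I_2$ everywhere, and $\Delta U_z\ge ch\ell^{-2}$ on $V$. By Lemma 3.4(b), $f_0=|\nabla\Box U|^2$ satisfies $\|f_0\|_{C^1}\le Ch^{-4}$.

The Fourier coefficient of $\nabla\Box U$ at frequency $k/a$, $k\in\Gamma^*$, is $\varepsilon h^{-3}\widehat H(k/h)$. By Lemma 2.3, at most $C2^{2i+j}h(\ell+i)$ points of $\Gamma^*$ have $|k|\le2^ih$ and $d_*(k)\le2^j/h$. Parseval's identity and Lemma 3.4(e) give

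$$\langle f_0\rangle\le C\varepsilon^2h^{-6}\sum_{i,j\ge0}2^{-4i-8j}\,2^{2i+j}h(\ell+i)\le C\ell^{-3}h^{-5}.$$

Apply Lemma 3.3 with $L=a$, $\mu=C\langle f_0\rangle$ and $\eta\le C\ell h^{-4}$. Since $\rho=h^{-6}$,

$$1-S\ge c\ell^{-2}h^{-5}-C\ell^{-3}h^{-5}-C\ell^2h^{-8}\ge c\ell^{-2}\rho^{5/6}.$$

**Part (2), upper bound on the loss.** Suppose that $|Q|\ge c$ on $\Gamma^*\setminus\{0\}$. Put $a=\rho^{-1/3}$, $h=\ell a^{1/2}$ and $M=a/h$. We shall use Lemma 3.2 with $n=1$ and $R=2$.

Let $t\ge1$. If $r/2<|k|\le r$ and $|Q(k)|\le t$, then $d_*(k)\le Ct/r$. Summing Lemma 2.3 over dyadic $r$ shows that at most $CtM\ell$ nonzero points of $\Gamma^*$ satisfy $|k|\le M$ and $|Q(k)|\le t$. A dyadic sum in $t$ then gives

$$\sum_{0<|k|\le M}Q(k)^{-2}\le CM\ell.\tag{3.10}$$

Choose a function $P$ comparable to $(1+|x|)^{-4}$ whose Fourier transform is supported in the unit ball. For example, take $P=|\zeta|^2*(1+|\cdot|)^{-4}$ with $0\ne\widehat\zeta\in C_c^\infty(B(0,1/2))$.

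A trigonometric polynomial $u$ with frequencies of size at most $1/h$ equals its convolution with a fixed Schwartz kernel at scale $h$. By the Cauchy–Schwarz inequality, for a suitable $C_2$,

$$C_1|u|^2\le C_2\,|u|^2*P_h.\tag{3.11}$$

Choose $C_3$ so that $F=C_3\ell h\sum_\xi P_h(\cdot-\xi)$ majorizes the third term of (3.1). The Fourier coefficients of $F$ are bounded by $\delta/2$, where $\delta=2C_3\|P\|_1\ell\rho h$.

Let $\mathcal K$ be the compact convex set of real trigonometric polynomials

$$f=\sum_{k\in\Gamma^*,\ |k|\le M}f_ke^{ik\cdot x/a},\qquad|f_k|\le\delta.$$

For $f\in\mathcal K$, put $\varphi_f=a^2\sum_{k\ne0}f_kQ(k)^{-1}e^{ik\cdot x/a}$. Then $\Box\varphi_f=\langle f\rangle-f$. Since $\delta M^5\le C\ell^{-3}$, the triangle inequality and (3.10) give

$$\|D^2\varphi_f\|_\infty\le C\delta M^5=o(1),\qquad\langle|D^2\varphi_f|^2\rangle\le C\delta^2M^5\ell\le C\ell^{-2}\delta.$$

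Every Fourier coefficient of a nonnegative function is bounded by its mean. The continuous map

$$f\longmapsto F+C_2|D^2\varphi_f|^2*P_h$$

therefore sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $f$. For this $f$, (3.11) yields

$$\Box\varphi_f+C_1|D^2\varphi_f|^2+F\le\langle f\rangle\le\delta.$$

So Lemma 3.2 applies at every point. It gives $g(\sigma^\sharp)\le1+\delta$ and $\sigma^\sharp=(1-m)E+o(1)$. In particular, $\sigma^\sharp=o(1)$ on the disjoint balls $B(\xi,2)$. Clear all the balls $B(\xi,1)$ and divide by $1+\delta$. The resulting field is admissible by (Y2), so $1-S\le\delta\le C\ell^2\rho^{5/6}$.

**Part (3).** Put $a=b_0\rho^{-1/3}$, $h=\theta\rho^{-1/9}$ and $T=a/(4h)$, where $\theta>0$ is a small constant. The summands of (3.8) do not overlap. Take $U=U_0$ with $\varepsilon$ a small constant independent of $\theta$.

By Lemma 3.4(a), $\nabla^2U_z\succeq-\frac18I_2$ everywhere, and $\Delta U_z\ge ch$ on $V$. For $f_0=|\nabla\Box U|^2$ and $L=a$, parts (b) and (c) of that lemma give

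$$\eta\le C\ell T^{-3},\qquad\mu\le\frac{Ch^3}{Ta^3}\le CT^{-4}.$$

Lemma 3.3 yields

$$1-S\ge c\rho h-CT^{-4}\ge(c\theta-C\theta^4)\rho^{8/9}.$$

Choosing $\theta$ small completes the proof. □

## 4. Examples

**Example 4.1.** Conditions (Y1) and (Y2) hold for the Mohr–Coulomb criterion with any friction angle in $[0,\pi/2)$, and hence for Tresca's criterion, where $K=1$. They remain valid if a tension cutoff $\lambda_-\ge-q_0$ is added.

They also hold for the Hoek–Brown criterion $\lambda_+\le\lambda_-+\sqrt{1+m_0\lambda_-}$, $m_0>0$, with $K=1+m_0/2$. Indeed, $\sqrt{1+t}\le1+t/2$ for $t\ge-1$, and $\sqrt{1+t}\ge1+t/2-t^2$ for $|t|\le1$.

**Example 4.2.** The arithmetic condition in Theorem 3.5(2) can be met for every $K$. Let $\Gamma$ be the multiple of $\mathbb Z\times\mathbb Z\times\sqrt{K/3}\,\mathbb Z$ with covolume one. On $\Gamma^*$, the form $Q$ is a constant multiple of the integer form $n_1^2+n_2^2-3n_3^2$. This form has no nontrivial integer zero, by descent modulo $3$.

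Thus $5/6$ is the optimal exponent among lattices of fixed shape. For a friction angle of $30^\circ$ we have $K=3$, and the simple cubic lattice attains it.

**Example 4.3.** Suppose instead that $Q(k)=0$ for some nonzero $k\in\Gamma^*$. Let $a=\rho^{-1/3}$. Choose a smooth $2\pi$-periodic $w\ge0$ of mean one, with $w\ge ca$ on $[-|k|/a,|k|/a]$. There is a periodic function $U$ of $k\cdot x/a$ with

$$\Delta U_z=\tfrac18\big(w(k\cdot x/a)-1\big).$$

It satisfies $\Box U=0$ and $\nabla^2U_z\succeq-\frac18I_2$. Lemma 3.3 gives $1-S\ge c\rho^{2/3}$, which is Drucker's mechanism [5].

For the cubic lattice this applies whenever $\sqrt K$ is rational. Its loss therefore has exponent $5/6$ at $30^\circ$, but is at least of order $\rho^{2/3}$ for a dense set of friction angles.

**Example 4.4.** Some separation is needed in Theorem 3.5(3). Let $X=a\mathbb Z\times a\mathbb Z\times2\mathbb Z$ with $a>2$. The stress equal to $0$ in the vertical cylinders of radius one through the centres, and to $E$ elsewhere, is admissible. Hence $1-S\le\pi/a^2=2\pi\rho$.

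## 5. Discussion in Real-World Application

The proof shows where the exponents come from. Unloading a needle of length $h$ around each pore costs about $\rho h$. Each needle also radiates stress along a cone, much as a slender body does in supersonic flow [11], and longer needles radiate less. Apart from logarithms, the radiation costs $h^{-4}$ for random pores and $\rho^{1/3}h^{-3}$ for the lattices of Example 4.2. Balancing these costs against $\rho h$ gives $\rho^{4/5}$ and $\rho^{5/6}$.

Within this model, there are three consequences for predicting strength from measurements such as those in [4].

1. For dilute Poisson pores, pore volume determines the order of the loss up to logarithms, whatever the friction angle and whatever the pore shapes allowed by (2.2). Absolute pore size plays no role, because (2.1) is invariant under dilation.
2. No formula with a finite slope at zero porosity describes the dilute limit for Poisson or evenly separated pores.
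3. Without information on the arrangement, pore volume does not determine even the exponent of the loss, as Examples 4.2–4.4 show.

These conclusions concern perfect plasticity as $\rho\to0$, and our constants are far too large for design. Fired clay is quasi-brittle, and the apparent porosities in [4] range from about 8% to 52%. We do not claim that the asymptotic law fits those samples.

## 6. Conclusion

For three-dimensional perfectly plastic solids satisfying (Y1) and (Y2), we determined the dilute loss of compressive strength up to logarithmic factors in two settings. The exponent is $4/5$ for Poisson pores in a large periodic cell, and $5/6$ for the best lattices of fixed shape. Every evenly separated periodic arrangement loses at least a constant multiple of $\rho^{8/9}$.

We have not determined whether the logarithmic factors are necessary, or whether an evenly separated arrangement that is not a lattice can achieve an exponent in $(5/6,8/9]$.
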